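# The Sharp Rate of MATCHA: Tight Error Bounds and Optimal Matching Sampling for Decentralized SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** MATCHA saves communication in decentralized SGD by activating random matchings of the network. Its convergence guarantee depends on the sampling scheme only through a spectral norm $\rho$. We show that $\rho$ can overstate the error polynomially, and we identify two quantities that replace it. Gradient noise is governed by the mean square root of the effective resistances. Data heterogeneity is governed by the root mean square of local relaxation times. For every lazy i.i.d. scheme on every connected graph, our upper and lower bounds agree up to absolute constants, except possibly for step sizes within a logarithmic factor of the largest one allowed by the original analysis. Both quantities can be minimized by convex programming. This gives a scheme that uses at most one matching per iteration and is optimal, up to constants, among nonnegative i.i.d. schemes. On an explicit graph with $m$ nodes, its heterogeneity coefficient is $O(1)$. On the same graph, MATCHA's probabilities incur $\Omega(m^{1/5})$, and the bounds based on $\rho$ are $\Omega(m^{4/5})$.

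## 1 Introduction

In decentralized SGD, $m$ workers alternate between stochastic gradient steps and averaging with their neighbors. Using every link in every iteration is slow. Wang, Sahu, Yang, Joshi and Kar [1] therefore proposed MATCHA, which splits the graph into matchings and activates each one at random. Choosing the activation probabilities well requires knowing how the error depends on them.

**Known Error Bounds for Decentralized SGD.** For smooth non-convex objectives, the known bounds on the mean squared gradient norm after $K$ steps of size $\eta$ have the form

$$O\Big(\frac{\Delta}{\eta K}+\frac{\eta L\sigma^2}{m}+\eta^2L^2\big(a_\sigma\sigma^2+a_\zeta\zeta^2\big)\Big).$$

Here $\sigma^2$ measures noise and $\zeta^2$ measures heterogeneity. Let $W$ be the mixing matrix, and let $\rho=\mu_2\ge\dots\ge\mu_m$ be the eigenvalues of $\mathbb EW^2$ on $\mathbf 1^\perp$. Put

$$\gamma=1-\rho,\qquad s=\frac1m\sum_{i\ge2}\frac{\mu_i}{1-\mu_i}.$$

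The table compares the best general bounds known to us with ours. The quantities $\nu\le s+1$ and $\Gamma\le1/\gamma$ are defined in Section 2.

| | Mixing matrix | $a_\sigma$ | $a_\zeta$ |
|---|---|---|---|
| Wang et al. [1, Theorem 2]; Koloskova et al. [2] | random | $\rho/\gamma$ | $\rho/\gamma^2$ |
| Takezawa, Koloskova and Stich [3] | fixed | $s$ | $\rho/\gamma^2$ |
| Theorems 2 and 3 (upper and lower bounds) | random | $\nu$ | $\Gamma^2$ |

**Main Contributions.**

1. **A Sharper Convergence Theorem.** Theorem 2 keeps the error measure, the assumptions on the objectives and the step-size range of [1]. For nonnegative weights it gives the coefficients $\nu$ and $\Gamma^2$, plus one higher-order term. Each coefficient can be polynomially smaller than its counterparts in [1, 2, 3].

2. **A Lower Bound for Each Scheme.** Theorem 3 matches both coefficients for every lazy scheme. The worst-case error of such a scheme is therefore determined, up to constants, by its expected Laplacian. Correlations between links do not matter.

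3. **Optimal Activation Probabilities.** Theorem 1 minimizes both coefficients at once under any communication budget.

4. **A Polynomial Gain over MATCHA.** Proposition 1 shows that maximizing algebraic connectivity, as [1] does, can make the actual error polynomially larger than necessary.

**Connection to Earlier Analyses and Techniques.** Vizuete, Frasca and Panteley [4] bound the mean-square error of noisy randomized consensus through the eigenvalues of $\mathbb EW^2$. The trace inequality in Lemma 1 is a bound of that kind, and we do not claim it. Versini, Mangold and Dieuleveut [5] give a fine analysis for a fixed matrix and strongly convex objectives. Mixing weights have been optimized for the spectral gap [6], for mean-square deviation [7] and for energy [8]. Methods with additional state, such as [9], can have better rates, but they change the update rule studied here.

The new technical content is in Lemmas 1 and 2, which control the $\ell^1$ disagreement under random matrix products. Their proofs adapt classical tools: Maz'ya's truncation method [10], good-$\lambda$ inequalities [11], the Stroock–Varopoulos inequality [12] and Marcinkiewicz-type interpolation. The lower bound uses asymmetric curvature to turn disagreement into bias, an idea from lower bounds for local SGD [13, 14].

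## 2 Problem Formulation and Preliminaries

The workers are the $m\ge2$ vertices of a connected graph $\mathcal G$, and they minimize $F=\frac1m\sum_iF_i$. We write $J=\mathbf 1\mathbf 1^\top/m$ and $\Pi=I-J$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Decentralized SGD.** From a common initial point $x^{(1)}$, the workers iterate

$$x_i^{(k+1)}=\sum_{j=1}^mW^{(k)}_{ij}\big[x_j^{(k)}-\eta\,g(x_j^{(k)};\xi_j^{(k)})\big].\tag{1}$$

The $W^{(k)}$ are independent copies of a random symmetric matrix $W$. We require $W\mathbf 1=\mathbf 1$, $\rho<1$, and $W_{ij}=0$ for distinct non-adjacent $i,j$. The law of $W$ is called a *scheme*. A scheme is *nonnegative* if all entries of $W$ are nonnegative. It is *lazy* if, in addition, $W\succeq0$ almost surely and $\mathbb EW\succeq I/3$.

MATCHA partitions the edges into $M$ matchings with Laplacians $\mathbf L_j$. It uses $W=I-\alpha\sum_j\mathsf B_j\mathbf L_j$, where $\alpha>0$ and the $\mathsf B_j$ are independent Bernoulli$(p_j)$ variables.

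**Communication Time Model.** One matching takes one unit of time. A scheme has *budget* $B$ if its expected time per iteration is at most $B$. In the notation of [1], $B=C_bM$, and MATCHA maximizes $\lambda_2(\sum_jp_j\mathbf L_j)$ subject to $\sum_jp_j\le B$. About competing schemes we assume only that an iteration with $W\ne I$ costs at least one unit.

**Preliminaries from Graph Theory.** For $A\succeq0$ with $A\mathbf 1=0$, define

$$\nu(A)=\Big(\frac1m\sum_i\sqrt{A_{ii}}\Big)^2,\qquad
\Gamma(A)=\min\Big\{\Big(\frac1m\sum_i\tau_i^2\Big)^{1/2}:\ \tau\ge0,\ A\preceq\Pi\operatorname{diag}(\tau)\Pi\Big\}.$$

Both are monotone and homogeneous of degree one in $A$, and $\sqrt\nu$ and $\Gamma$ are subadditive. Cauchy–Schwarz, together with taking traces and norms in the constraint, gives

$$\nu(A)\le\frac{\operatorname{Tr}A}{m}\le\Gamma(A)\le\|A\|\le\sqrt m\,\Gamma(A).\tag{2}$$

Let $\mathbf L$ be a connected weighted Laplacian. Its pseudoinverse $\mathbf L^\dagger$ is the Gram matrix of centered vectors whose squared distances are the effective resistances. Hence $\sqrt{\nu(\mathbf L^\dagger)}$ is within a factor two of the average of $\sqrt{R_{\rm eff}(i,j)}$ over all pairs.

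For $\tau>0$, the constraint $\mathbf L^\dagger\preceq\Pi\operatorname{diag}(\tau)\Pi$ is equivalent to

$$\min_{b}\sum_i\frac{(x_i-b)^2}{\tau_i}\le x^\top\mathbf Lx\qquad\text{for all }x\in\mathbb R^m,\tag{3}$$

as one sees by taking convex conjugates on $\mathbf 1^\perp$. Thus $\tau_i$ is a relaxation time for worker $i$. The spectral gap corresponds to forcing all the $\tau_i$ to be equal.

For a scheme, put $\bar W=\mathbb EW$, let $\bar W_+$ be its spectral positive part, and define

$$H=I-\mathbb EW^2,\qquad\Lambda=I-\bar W,\qquad G=H^\dagger,\qquad G_-=\bar W_+^2\Lambda^\dagger.$$

We abbreviate $\nu=\nu(G)$, $\Gamma=\Gamma(G)$, $\nu_-=\nu(G_-)$ and $\Gamma_-=\Gamma(G_-)$. Note that $\|G\|=1/\gamma$ and $G\succeq\Pi$, so $\Gamma\ge\nu\ge1/2$. Since $\bar W^2\preceq\mathbb EW^2$, the eigenvalues $\lambda$ of $\bar W$ on $\mathbf 1^\perp$ satisfy $\lambda^2\le\rho$. Finally,

$$H\preceq2\Lambda,\qquad\Lambda^\dagger\preceq G_-+2\Pi,\qquad\text{and for lazy schemes}\quad G\preceq\Lambda^\dagger\preceq9G_-.\tag{4}$$

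The first two relations follow from $1-\lambda^2\le2(1-\lambda)$ and $1-\lambda_+^2\le2(1-\lambda)$. The last follows from $W^2\preceq W$ and $\bar W\succeq I/3$.

## 3 Proposed Matching Sampling Strategy

Let $\mathcal K$ be the set of weights $w\ge0$ on the edges of $\mathcal G$ with total weight at most one at each vertex. Let $\mathbf L_w$ be the corresponding Laplacian, and put $b=\min\{1,B\}$. The strategy needs no knowledge of $\sigma$, $\zeta$ or $L$.

**Step 1: Computing Edge Weights.** Solve

$$\nu^*=\min_{w\in\mathcal K}\nu(\mathbf L_w^\dagger),\qquad\Gamma^*=\min_{w\in\mathcal K}\Gamma(\mathbf L_w^\dagger),\qquad\lambda^*=\max_{w\in\mathcal K}\lambda_2(\mathbf L_w).\tag{5}$$

The first two objectives are taken to be $+\infty$ when the support of $w$ is disconnected. Let $\hat w$ be the average of the three solutions.

**Step 2: Matching Decomposition.** By Edmonds' theorem [15], a vector in $\mathcal K$ is a convex combination of matchings if every odd vertex set $S$ spans weight at most $(|S|-1)/2$. The vector $\frac23\hat w$ qualifies, because it puts weight at most $|S|/3$ inside $S$. This gives a random matching that contains each edge $e$ with probability $\frac23\hat w_e$.

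**Step 3: Generating the Mixing Matrices.** In each iteration, with probability $b$, draw one such matching and let each matched pair average its two models. Otherwise set $W=I$.

**Extension to MATCHA's Own Weights.** The value of $\alpha$ chosen in [1] can make diagonal entries of $W$ negative. To avoid this, give each active edge $uv$ the *clipped* weight

$$\min\Big\{\alpha,\ \frac1{3\max(d_u,d_v)}\Big\},$$

where $d_u$ is the degree of $u$ in the activated graph. The clipped scheme uses the same links and is lazy. Its matrix $H'$ satisfies $H'\succeq H/26$ (Appendix A). So clipping increases $\nu$, $\Gamma$ and $1/\gamma$ by at most an absolute factor.

## 4 Optimality of the Sampling Strategy

Section 5 bounds the error from above by $\nu,\Gamma$ and from below by $\nu_-,\Gamma_-$. The next theorem compares the upper quantities of our scheme with the lower quantities of any competitor.

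**Theorem 1.** *The functions $\nu(\mathbf L_w^\dagger)$ and $\Gamma(\mathbf L_w^\dagger)$ are convex in $w$, so the programs (5) are convex. For every connected graph and every $B>0$, the scheme of Section 3 is lazy, has budget $B$, and satisfies*

$$\nu\le9\nu^*/b,\qquad\Gamma\le9\Gamma^*/b,\qquad\gamma\ge b\lambda^*/9.$$

*Every nonnegative scheme with budget $B$ satisfies*

$$\sqrt{\nu_-}\ge\sqrt{\nu^*/b}-\sqrt2,\qquad\Gamma_-\ge\Gamma^*/b-2,\qquad\gamma\le2b\lambda^*.$$

*If that scheme is lazy, or if $B\le1/3$, then also $\nu_-\ge\nu^*/(9b)$ and $\Gamma_-\ge\Gamma^*/(9b)$.*

Additive constants are unavoidable for large budgets, since $W=J$ on the complete graph has no network error.

## 5 Error Convergence Analysis

We use the assumptions of [1]. The mini-batches are independent across workers and iterations, and independent of the mixing matrices.

**Assumption 1.** Every $\nabla F_i$ is $L$-Lipschitz.

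**Assumption 2.** $\mathbb E\,g(x;\xi_i)=\nabla F_i(x)$ for all $x$ and $i$.

**Assumption 3.** $\mathbb E\|g(x;\xi_i)-\nabla F_i(x)\|^2\le\sigma^2$ for all $x$ and $i$.

**Assumption 4.** $\frac1m\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\zeta^2$ for all $x$.

Let $\bar x^{(k)}$ be the average model, and define

$$\mathrm{Err}=\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(\bar x^{(k)})\|^2.$$

For a given scheme, $\eta$ and $K$, let $\mathrm{Err}^*$ be the supremum of $\mathrm{Err}$ over all problems, in any dimension, that satisfy Assumptions 1–4 and $F(x^{(1)})-\inf F\le\Delta$.

**Theorem 2 (Non-asymptotic upper bound).** *For every nonnegative scheme and $\eta L\le\min\{1,(\rho^{-1/2}-1)/4\}$,*

$$\mathrm{Err}^*\le\frac{2\Delta}{\eta K}+\frac{\eta L\sigma^2}{m}+C\eta^2L^2\big(\sigma^2\nu+\zeta^2\Gamma^2\big)+C\eta^4L^4\sigma^2s\,\Gamma^2.\tag{6}$$

*The last term can be omitted if $\eta L\le c\gamma/\log(2m)$ or if $\zeta^2\ge\gamma\sigma^2$.*

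*For every scheme, even one with negative weights, (6) also holds without its last term when $\nu$ and $\Gamma^2$ are replaced by $s$ and $\rho/\gamma^2$.*

**Theorem 3 (Lower bound).** *Take any nonnegative scheme and any $\eta>0$. Put $a=\min\{\eta L,\gamma\}$. If $K\ge C/a$, then*

$$\mathrm{Err}^*\ge c\,a^2\big(\sigma^2\nu_-+\zeta^2\Gamma_-^2\big).\tag{7}$$

*If also $\eta L\le1$, then $\mathrm{Err}^*\ge c\big(\Delta/(\eta K)+\eta L\sigma^2/m\big)$. Nonnegativity is needed only for the term $\sigma^2\nu_-$.*

The step-size condition of Theorem 2 implies $\eta L\le\frac43\gamma$. Together with (4), the two theorems therefore give

$$\mathrm{Err}^*=\Theta\Big(\frac{\Delta}{\eta K}+\frac{\eta L\sigma^2}{m}+\eta^2L^2\big(\sigma^2\nu+\zeta^2\Gamma^2\big)\Big)\tag{8}$$

for every lazy scheme and $K\ge C/(\eta L)$, whenever Theorem 2 applies without its last term.

**Consistency with Previous Results.** Since $\eta L\Gamma\le4/3$, the last term of (6) is $O(\eta^2L^2\sigma^2s)$. The final assertion of Theorem 2 recovers the non-convex bound of [3] and extends it to random matrices. Since $s\le\rho/\gamma$, it also implies [1, Theorem 2] up to constants.

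**Why Random Mixing Needs a New Argument.** For a fixed matrix, unit noise makes worker $i$ deviate from the average with variance at most $G_{ii}$. For sampled matchings this is false. On a star in which one uniformly random edge is averaged per step, the center has $G_{ii}\le2$. Its variance is nevertheless of order $m$, because it keeps averaging with leaves that have been isolated for about $m$ steps. Lemma 1 shows that such workers are too rare to change the average standard deviation by more than a constant factor.

**Dependence on the Communication Budget.** By Theorem 1, the network term in (8) for the scheme of Section 3 has order

$$\eta^2L^2\Big(\frac{\sigma^2\nu^*}{b}+\frac{\zeta^2(\Gamma^*)^2}{b^2}\Big).$$

Consider any other nonnegative scheme with the same budget, run in its own step-size range from [1]. By Theorems 1 and 3, it cannot improve either coefficient beyond absolute multiplicative and additive constants.

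**Corollary 1 (Iteration complexity and linear speedup).** *Take a lazy scheme and put $Q=\sigma\sqrt\nu+\zeta\Gamma$. Let $K(\varepsilon)$ be the least $K$ for which some constant step size gives $\mathrm{Err}^*\le\varepsilon^2$. If $\varepsilon\le c\min\{\sqrt{\gamma L\Delta},\ \gamma Q/\log(2m)\}$, then*

$$K(\varepsilon)=\Theta\Big(\frac{L\Delta\sigma^2}{m\varepsilon^4}+\frac{L\Delta Q}{\varepsilon^3}\Big).$$

*For fixed positive $L,\Delta,\sigma,\zeta$ and large $m$, the first term takes over after $\Theta(m^3\Gamma^4)$ iterations.*

The corresponding estimate from [1, 2, 3] is $O(m^3/\gamma^4)$.

## 6 Examples

**Rings.** On an even ring, activate each of the two perfect matchings with probability $1/2$ and take $\alpha=1/6$. Then $H$ is comparable to the ring Laplacian, so $\nu=\Theta(m)$. Averaging $\tau$ over rotations gives $\Gamma=\Theta(m^2)$. Here the heterogeneity coefficient of [1] is sharp, and its noise coefficient is too large by a factor of order $m$.

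**Irregular Graphs.** Attach a path with $\ell$ new vertices to one vertex of a clique $K_n$, so that $m=n+\ell$. Put weight $1/2$ on the path edges and $1/(2(n-1))$ on the clique edges. Effective resistances are $O(1)$ inside the clique and $O(\ell)$ elsewhere. For $\ell\approx m^{2/3}$ this gives $\nu(\mathbf L_w^\dagger)=O(1)$, whereas $\operatorname{Tr}\mathbf L_w^\dagger/m\ge c\ell^2/m=\Omega(m^{1/3})$. So the eigenvalue sum of [3] can also be polynomially too large.

**Comparison to MATCHA's Probabilities.** The same family separates the two designs.

**Proposition 1.** *Let $\ell$ be even, $n=\ell^5$ and $B=1$. Decompose the graph above into $n-1$ perfect matchings of the clique and two matchings of the path. As $\ell\to\infty$:*

1. *The scheme of Section 3 has $\nu=O(1)$ and $\Gamma=O(1)$.*
2. *Every nonnegative scheme, and MATCHA itself, has $1/\gamma^2=\Omega(m^{4/5})$.*
3. *For every maximizer of MATCHA's program and every $\alpha$ with $\rho<1$, we have $\Gamma_-^2=\Omega(m^{1/5})$, with or without clipping.*

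By Corollary 1, the proposed scheme reaches linear speedup on this graph after $\Theta(m^3)$ iterations. Clipped MATCHA needs $\Omega(m^{17/5})$. The earlier bounds certify nothing below order $m^{23/5}$.

## 7 Concluding Remarks

The worst-case error of decentralized SGD with sampled matchings is governed by two convex functions of the expected Laplacian. Optimizing them can be polynomially better than optimizing algebraic connectivity.

The optimality statements concern i.i.d. schemes and constant step sizes. We have not optimized the absolute constants or run experiments. It remains open whether the last term of (6) is needed when $\zeta^2<\gamma\sigma^2$ and $\gamma/\log m\ll\eta L\lesssim\gamma$. It is also open whether (6) holds for MATCHA with negative diagonal weights and no clipping.

## Appendix A: Proof of Theorem 1

*Convexity.* The map $w\mapsto\mathbf L_w^\dagger$ is matrix convex on connected weights, and $\Gamma$ is monotone and sublinear. So $\Gamma(\mathbf L_w^\dagger)$ is convex. Next,

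$$1/(\mathbf L_w^\dagger)_{ii}=\min\{x^\top\mathbf L_wx:\ (\Pi x)_i=1\}$$

is concave in $w$. Since $t^{-1/2}$ is convex and decreasing, each $\sqrt{(\mathbf L_w^\dagger)_{ii}}$ is convex. The square of their average is then convex too. Both objectives tend to infinity as $\lambda_2(\mathbf L_w)\to0$, so the minima are attained.

*The proposed scheme.* Here $W$ is an orthogonal projection, so $H=\Lambda=b\mathbf L_{\hat w}/3$. Since $\mathbf L_{\hat w}\preceq2I$, the scheme is lazy. For each of the three solutions $w$ of (5) we have $H\succeq b\mathbf L_w/9$. This gives the three bounds.

*Competitors.* For a nonnegative scheme, $\mathbb E[1-W_{ii}]\le\Pr(W\ne I)\le b$. Hence $\Lambda=b\mathbf L_w$ for some $w\in\mathcal K$. The stated bounds follow from (4) and subadditivity. If the scheme is lazy or $B\le1/3$, then $\bar W\succeq I/3$, and so $G_-\succeq\Lambda^\dagger/9$. ∎

### A.1 Clipping

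The clipped weights at each vertex sum to at most $1/3$. So the clipped matrix is nonnegative and is at least $I/3$ in the semidefinite order.

For the original scheme, $(\mathbb EW^2)_{uu}\le1$ reads $\mathbb E[(1-\alpha d_u)^2+\alpha^2d_u]\le1$. With $\mathbb Ed_u^2\ge(\mathbb Ed_u)^2$, this gives $\alpha(1+\mathbb Ed_u)\le2$. The edges at a vertex lie in different matchings, so they are activated independently. Given that $uv$ is active, $\max(d_u,d_v)$ therefore has mean at most $4/\alpha$.

The clipped weight is at least $(1/\alpha+3\max(d_u,d_v))^{-1}$. By Jensen's inequality, its conditional mean is at least $\alpha/13$. Thus $H'\succeq\Lambda'\succeq\Lambda/13\succeq H/26$.

## Appendix B: Proof of Theorem 2

### B.1 Preliminaries

For a matrix $X$ with columns $x_1,\dots,x_m$, put

$$|X|_q=\Big(\frac1m\sum_i\|x_i\|^q\Big)^{1/q},\qquad N(X)=\min_z\frac1m\sum_i\|x_i-z\|.$$

The function $N$ is a seminorm, and $N(X)\le|X\Pi|_1\le2N(X)$. For nonnegative $W$, Jensen's inequality gives $N(XW)\le N(X)$ and $|XW|_1\le|X|_1$.

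The *response* to a sequence of matrices $u^{(k)}$ is defined by

$$R^{(1)}=0,\qquad R^{(k+1)}=(R^{(k)}+u^{(k)})W^{(k)}.$$

An input $u$ is *adapted* if $u^{(k)}$ is determined by the mini-batches and mixing matrices of the iterations before $k$.

Let $T(Y)=\mathbb E[WYW]$ and $\Phi_n=W^{(1)}\cdots W^{(n)}-J$. Then $\mathbb E[\Phi_n^\top\Phi_n]=T^n(\Pi)\preceq\rho^n\Pi$. Hence

$$U=\sum_{n\ge0}T^n(\Pi)$$

is well defined. It satisfies $U\succeq0$, $U\mathbf 1=0$ and $U-T(U)=\Pi$.

### B.2 Lemmas

**Lemma 1 (Noise).** *Every scheme satisfies $\operatorname{Tr}U\le\operatorname{Tr}G$. Every nonnegative scheme satisfies*

$$\sum_i\sqrt{U_{ii}}\le200\sum_i\sqrt{G_{ii}}.$$

*Proof.* **Comparison of quadratic forms.** Using the Frobenius inner product, define

$$\mathcal D(Y,Y')=\langle Y,Y'-T(Y')\rangle,\qquad\mathcal LY=\tfrac12(HY+YH).$$

Since $\langle Y,WYW\rangle=\langle WY,YW\rangle\le\frac12(\|WY\|_F^2+\|YW\|_F^2)$, we have $\mathcal D(Y,Y)\ge\langle Y,\mathcal LY\rangle$. The kernel of $\mathcal L$ consists of the constant matrices. So for every matrix $f$ whose entries sum to zero,

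$$\langle f,Y\rangle^2\le\langle f,\mathcal L^\dagger f\rangle\,\mathcal D(Y,Y).\tag{9}$$

Take $f=\Pi$ and $Y=U$. Since $\mathcal L^\dagger\Pi=G$ and $\langle\Pi,U\rangle=\mathcal D(U,U)=\operatorname{Tr}U$, this proves the trace inequality.

**Test matrices.** For a vertex set $A$, put

$$\pi=\mathbf 1/m,\qquad f_A=\sum_{i\in A}(e_ie_i^\top-\pi\pi^\top),\qquad g_A=\sum_{i\in A}G_{ii}.$$

We claim that

$$\langle f_A,\mathcal L^\dagger f_A\rangle\le5g_A.\tag{10}$$

Write $f_A=f_0+v\pi^\top+\pi v^\top$, where $f_0=\Pi\operatorname{diag}(\mathbf 1_A)\Pi$ and $v=\Pi\mathbf 1_A$. The three terms lie in mutually orthogonal invariant subspaces of $\mathcal L$. Each of the last two contributes $\frac2m\mathbf 1_A^\top G\mathbf 1_A\le2g_A$.

For the first term, use an orthonormal eigenbasis of $H$ on $\mathbf 1^\perp$, with eigenvalues $h_j$. Since $0\preceq f_0\preceq I$, its contribution is

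$$\sum_{j,l}\frac{2(f_0)_{jl}^2}{h_j+h_l}\le\sum_{j,l}\frac{(f_0)_{jl}^2}{2}\Big(\frac1{h_j}+\frac1{h_l}\Big)=\operatorname{Tr}(Gf_0^2)\le\operatorname{Tr}(Gf_0)=g_A.$$

This proves (10).

**Level sets.** Now let the scheme be nonnegative. Then $T$ is a symmetric Markov kernel on ordered pairs of vertices, with entries $\mathbb E[W_{ik}W_{jl}]$, and $\mathcal D$ is its Dirichlet form.

Choose $q$ such that at least a quarter of the entries of $U$ are $\le q$ and at least three quarters are $\ge q$. For $t>0$, define

$$n(t)=\#\{i:U_{ii}-q>t\},\qquad Y_{ij}=\min\{(U_{ij}-q-t)_+,\ t\}.$$

The matrix $Y$ is a nondecreasing 1-Lipschitz function of $U$, applied entrywise. Therefore

$$\mathcal D(Y,Y)\le\mathcal D(Y,U)=\langle Y,\Pi\rangle\le\operatorname{Tr}Y\le t\,n(t).$$

Let $A=\{i:U_{ii}-q>2t,\ G_{ii}\le t/320\}$. We have $Y_{ii}=t$ on $A$, and the mean entry of $Y$ is at most $3t/4$. So $\langle f_A,Y\rangle\ge t|A|/4$. Now (9) and (10) give

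$$\frac{t^2|A|^2}{16}\le\frac{5t|A|}{320}\,t\,n(t),$$

that is, $|A|\le n(t)/4$. Hence

$$n(2t)\le\tfrac14n(t)+\#\{i:G_{ii}>t/320\}.$$

Integrate against $dt/(2\sqrt t)$. With $r_i=\sqrt{(U_{ii}-q)_+}$, we obtain $(2^{-1/2}-\frac14)\sum_ir_i\le\sqrt{320}\sum_i\sqrt{G_{ii}}$. Thus

$$\sum_ir_i\le40\sum_i\sqrt{G_{ii}}.$$

**Removing the shift.** The matrix $U$ is the Gram matrix of vectors $z_i$ that sum to zero. Let $\omega$ and $\bar r$ be the averages of $\|z_i\|$ and $r_i$. If $U_{ij}\ge q$, then $\|z_i-z_j\|\le r_i+r_j$. The other pairs are at most a quarter of all pairs, and they satisfy $\|z_i-z_j\|\le r_i+r_j+2\sqrt{q_+}$. Therefore

$$\omega\le\frac1{m^2}\sum_{i,j}\|z_i-z_j\|\le2\bar r+\tfrac12\sqrt{q_+}.$$

Also $\omega^2=m^{-2}\sum_{i,j}\|z_i\|\|z_j\|\ge\frac34q_+$. It follows that $\omega\le2\bar r+\omega/\sqrt3$, so $\omega\le5\bar r$. ∎

**Lemma 2 (Heterogeneity).** *For a nonnegative scheme and any square-integrable adapted input $u$ with response $R$,*

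$$\sum_{k\le K}\mathbb E\,N(R^{(k)})^2\le C\,\Gamma^2\sum_{k\le K}\mathbb E|u^{(k)}|_2^2.$$

*Proof.* We first prove the inequality with exponent $3/2$, and then raise the exponent.

**Elementary inequalities.** For $0<\theta\le1/2$, let $\psi_\theta(x)=\|x\|^{-\theta}x$, with $\psi_\theta(0)=0$. Its derivative has norm at most $\|x\|^{-\theta}$. For any $x,y$ there is $t_0\in[0,1]$ such that $\|tx+(1-t)y\|\ge(\|x\|+\|y\|)|t-t_0|$ on $[0,1]$. Integrating along the segment gives

$$\|\psi_\theta(x)-\psi_\theta(y)\|\le\frac{4\|x-y\|}{(\|x\|+\|y\|)^\theta}\le4\|x-y\|^{1-\theta}.\tag{11}$$

Suppose that $\sum_i\psi_\theta(z_i)=0$. For any vector $z$, averaging $\psi_\theta(z)-\psi_\theta(z_i)$ gives $\|z\|^{1-\theta}\le\frac4m\sum_i\|z_i-z\|^{1-\theta}$. Consequently,

$$\sum_i\|z_i\|^q\le C\sum_i\|z_i-z\|^q\qquad\text{for }q\in\{1,4/3\}.\tag{12}$$

Let $\varphi(x)=\|x\|^{3/2}$. Then $\nabla\varphi=\frac32\psi_{1/2}$, and $\nabla^2\varphi(x)\succeq\frac34\|x\|^{-1/2}I$ for $x\neq0$. Taylor's formula and (11) give

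$$\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle\ge\frac{3\|x-y\|^2}{8(\|x\|+\|y\|)^{1/2}}\ge c\,\|\psi_{1/4}(x)-\psi_{1/4}(y)\|^2.\tag{13}$$

**Exponent 3/2.** Use the potential $\Psi(Y)=\min_z\frac1m\sum_i\varphi(y_i-z)$. Fix an iteration, condition on the past, and write $Y=R+u$. Translate all columns of $R$ and $Y$ so that the minimizer for $Y$ is $z=0$. Then $\sum_i\psi_{1/2}(y_i)=0$. Convexity of $\varphi$, Cauchy–Schwarz and (12) give

$$\Psi(Y)-\Psi(R)\le\frac1m\sum_i\langle\nabla\varphi(y_i),u_i\rangle\le\tfrac32|Y|_1^{1/2}|u|_2\le C\,N(Y)^{1/2}|u|_2.\tag{14}$$

For the mixing step, let $y_j'=\sum_iW_{ij}y_i$, and let $V$ have columns $v_i=\psi_{1/4}(y_i)$. Apply (13) to the pair $(y_i,y'_j)$ and sum with weights $W_{ij}$. The linear terms cancel, so

$$m\big(\Psi(Y)-\Psi(YW)\big)\ge c\sum_{i,j}W_{ij}\|v_i-\psi_{1/4}(y_j')\|^2\ge c\big(\|V\|_F^2-\|VW\|_F^2\big).$$

The second inequality holds because a weighted mean minimizes the weighted sum of squared distances. The right side has expectation $c\operatorname{Tr}(VHV^\top)$.

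Let $\tau>0$ be feasible in the definition of $\Gamma$. Applying (3) to each row of $V$ gives a vector $z$ with

$$\operatorname{Tr}(VHV^\top)\ge\sum_i\frac{\|v_i-z\|^2}{\tau_i}.$$

Since $\psi_{1/3}(v_i)=\psi_{1/2}(y_i)$, inequality (12) applies to the $v_i$. With Hölder's inequality,

$$N(Y)\le\frac1m\sum_i\|v_i\|^{4/3}\le\frac Cm\sum_i\|v_i-z\|^{4/3}\le C\Big(\frac1m\sum_i\frac{\|v_i-z\|^2}{\tau_i}\Big)^{2/3}\Big(\frac1m\sum_i\tau_i^2\Big)^{1/3}.$$

Taking the infimum over $\tau$, we conclude that

$$\mathbb E\,\Psi(YW)\le\Psi(Y)-c\,N(Y)^{3/2}/\Gamma.\tag{15}$$

Summing (14) and (15) over the iterations gives

$$\sum_k\mathbb EN(Y^{(k)})^{3/2}\le C\Gamma\sum_k\mathbb E\big[N(Y^{(k)})^{1/2}|u^{(k)}|_2\big].$$

Apply Hölder's inequality and use $N(R^{(k+1)})\le N(Y^{(k)})$. For an absolute constant $C_1\ge1$, this yields

$$\sum_{k\le K}\mathbb EN(R^{(k)})^{3/2}\le C_1\Gamma^{3/2}\sum_{k\le K}\mathbb E|u^{(k)}|_2^{3/2}.\tag{16}$$

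**Exponent 3 for bounded inputs.** Suppose that $|u^{(k)}|_2\le1$ always. Let $n$ be the expected number of $k\le K$ with $u^{(k)}\ne0$, and put $t=(16C_1)^{2/3}\Gamma\ge1$.

Split the input among auxiliary responses $R_1,R_2,\dots$ as follows. At time $k$, give all of $u^{(k)}$ to the first $R_j$ with $N(R_j^{(k)})\le t$. Each $R_j$ has an adapted input, and $R=\sum_jR_j$. Since mixing does not increase $N$, we always have $N(R_j^{(k)})\le t+1\le2t$.

Let $n_j$ be the expected number of nonzero inputs given to $R_j$. An input reaches $R_{j+1}$ only when $N(R_j^{(k)})>t$. Markov's inequality and (16) therefore give $n_{j+1}\le n_j/16$. Using (16) again,

$$\sum_k\mathbb EN(R_j^{(k)})^3\le(2t)^{3/2}C_1\Gamma^{3/2}\,16^{1-j}n.$$

Minkowski's inequality over $j$ now gives

$$\sum_{k\le K}\mathbb EN(R^{(k)})^3\le C\,\Gamma^3n.\tag{17}$$

**Exponent 2.** For a general input and $j\in\mathbb Z$, let $P_j$ be the response to $u^{(k)}\mathbf 1\{2^{j-1}<|u^{(k)}|_2\le2^j\}$. Let $\omega_j$ be $4^j$ times the expected number of nonzero terms of this input. Then $\sum_j\omega_j\le4\sum_k\mathbb E|u^{(k)}|_2^2$.

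For $j\le l$, apply Hölder's inequality, using (17) for $P_j$ and (16) for $P_l$:

$$\sum_k\mathbb E\big[N(P_j^{(k)})N(P_l^{(k)})\big]\le C\Gamma^2\,2^{(j-l)/3}\omega_j^{1/3}\omega_l^{2/3}\le C\Gamma^2\,2^{(j-l)/3}(\omega_j+\omega_l).$$

Since $N(R)\le\sum_jN(P_j)$, summing over $j\le l$ proves the lemma. ∎

### B.3 Proof of the Theorem

Let $X^{(k)}$ be the matrix of local models. For a matrix process $Y$, write

$$[Y]_q=\Big(\frac1K\sum_{k\le K}\mathbb E|Y^{(k)}|_q^2\Big)^{1/2}.$$

All second moments below are finite, by induction on $k$.

**Descent.** Put $\bar g=\frac1m\sum_i\nabla F_i(x_i^{(k)})$. Smoothness and $\eta L\le1$ give

$$\mathbb EF(\bar x^{(k+1)})\le\mathbb EF(\bar x^{(k)})-\frac\eta2\mathbb E\|\nabla F(\bar x^{(k)})\|^2+\frac\eta2\mathbb E\|\nabla F(\bar x^{(k)})-\bar g\|^2+\frac{\eta^2L\sigma^2}{2m}.$$

By the triangle inequality, $\|\nabla F(\bar x^{(k)})-\bar g\|\le L|X^{(k)}\Pi|_1$. Summing over $k$,

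$$\mathrm{Err}\le\frac{2\Delta}{\eta K}+\frac{\eta L\sigma^2}{m}+L^2[X\Pi]_1^2.\tag{18}$$

**Decomposition.** We have $X\Pi=(Z+R)\Pi$. Here $Z$ is the response to $-\eta$ times the gradient noise, and $R$ is the response to the adapted input

$$u_i^{(k)}=-\eta\big(\nabla F_i(x_i^{(k)})-\nabla F(\bar x^{(k)})\big).$$

Conditionally on all mixing matrices, the noise vectors are orthogonal in $L^2$ and have second moments at most $\sigma^2$. Hence

$$\mathbb E\|Z^{(k)}\Pi e_i\|^2\le\eta^2\sigma^2\sum_{n\ge1}\mathbb E\|\Phi_ne_i\|^2=\eta^2\sigma^2(U-\Pi)_{ii}.$$

Lemma 1 and Minkowski's inequality give

$$[Z\Pi]_2\le\eta\sigma\sqrt s,\qquad[Z\Pi]_1\le200\,\eta\sigma\sqrt\nu.\tag{19}$$

Put $\chi=\sqrt\rho/(1-\sqrt\rho)$, so that $\eta L\chi\le1/4$. Each mixing step contracts the mean-square disagreement by $\rho$. Thus $[R\Pi]_2\le\sqrt\rho\,([R\Pi]_2+[u]_2)$, that is, $[R\Pi]_2\le\chi[u]_2$. Assumptions 1 and 4 give $[u]_2\le\eta\zeta+\eta L[X\Pi]_2$. Combining these with (19),

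$$[u]_2\le\tfrac43\eta\big(\zeta+\eta L\sigma\sqrt s\big),\qquad[X\Pi]_2\le\tfrac43\eta\big(\sigma\sqrt s+\chi\zeta\big).\tag{20}$$

The derivation of (20) did not use nonnegativity. Since $[X\Pi]_1\le[X\Pi]_2$ and $\chi\le2\sqrt\rho/\gamma$, inequality (18) proves the final assertion of the theorem.

For a nonnegative scheme, Lemma 2 with (19) and (20) gives

$$[X\Pi]_1\le C\eta\big(\sigma\sqrt\nu+\Gamma\zeta+\Gamma\eta L\sigma\sqrt s\big).$$

Substituting into (18) proves (6).

**Omitting the last term.** Suppose first that $\zeta^2\ge\gamma\sigma^2$. Then $\eta^2L^2\sigma^2s\le2\gamma\sigma^2\le2\zeta^2$, so the last term is absorbed.

Suppose instead that $\eta L\le c\gamma/\log(2m)$. Split $u=u'+u''$, where

$$u_i'=-\eta\big(\nabla F_i(\bar x)-\nabla F(\bar x)\big).$$

Then $|u'|_2\le\eta\zeta$ and $|u''|_1\le\eta L|X\Pi|_1$. By Lemma 2, the response to $u'$ satisfies $[R'\Pi]_1\le C\Gamma\eta\zeta$.

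For a fixed matrix $Y$, we have $|Y\Phi_n|_1\le2|Y|_1$ and $|Y|_2^2\le m|Y|_1^2$. Hence $\mathbb E|Y\Phi_n|_1^2\le\min\{4,m\rho^n\}|Y|_1^2$. Each input is independent of the mixing matrices applied to it. Minkowski's inequality therefore gives

$$[R''\Pi]_1\le\sum_{n\ge1}\min\{2,\sqrt m\,\rho^{n/2}\}\,[u'']_1\le\frac{C\log(2m)}{\gamma}\,\eta L[X\Pi]_1\le\tfrac12[X\Pi]_1.$$

So $[X\Pi]_1\le C\eta(\sigma\sqrt\nu+\zeta\Gamma)$, and (18) finishes the proof. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

It suffices to give a separate instance for each term, because a maximum is at least an average.

### C.1 The Terms That Do Not Involve the Network

Take $F_i(x)=\mu x^2/2$ with exact gradients and $F(x^{(1)})=\Delta$. The squared gradient at step $k$ is $2\mu\Delta(1-\eta\mu)^{2(k-1)}$. Choosing $\mu=\min\{L,1/(2\eta K)\}$, and then $\mu=L$, gives for all $\eta$ and $K$

$$\mathrm{Err}^*\ge\frac12\min\Big\{L\Delta,\frac{\Delta}{2\eta K}\Big\},\qquad\mathrm{Err}^*\ge\frac{2L\Delta}{K}.\tag{21}$$

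Next take $\mu=L$, $x^{(1)}=0$ and independent noise $\pm\sigma$. Then

$$\mathbb E\|\nabla F(\bar x^{(k)})\|^2=\frac{\eta^2L^2\sigma^2}{m}\sum_{j=0}^{k-2}(1-\eta L)^{2j}.$$

This is at least $c\eta L\sigma^2/m$ when $\eta L\le1$ and $k\ge1+1/(\eta L)$. Together with (21), this proves the second assertion of Theorem 3.

### C.2 Turning Disagreement into Bias

Put $\kappa=a/128$ and $\mu=\kappa/\eta$. For $z=(x,y)\in\mathbb R^D\times\mathbb R$, let

$$F(z)=\mu\Big(\tfrac12\|z\|^2+\tfrac14\,y\|z\|\Big).$$

The function $y\|z\|$ has a continuous gradient of norm at most $2\|z\|$. Away from the origin its Hessian is

$$e\hat z^\top+\hat ze^\top+\frac{y}{\|z\|}(I-\hat z\hat z^\top),$$

where $\hat z=z/\|z\|$ and $e$ is the last basis vector. This matrix has norm at most 3. So $\nabla F$ is $2\mu$-Lipschitz, and $2\mu\le L$. The minimum of $F$ is at the origin, and

$$\|\nabla F(z)-\mu z\|\le\frac\mu2\|z\|,\qquad\partial_yF\ge\mu\Big(y+\frac{\|z\|}4\Big),\qquad\nabla_xF=\mu\Big(1+\frac{y}{4\|z\|}\Big)x.\tag{22}$$

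Start all workers at the origin. In this appendix, $Z^{(k)}$ denotes the matrix of their models. In both instances below, noise and heterogeneity act only on the $x$ coordinates. By (22), the numbers $t_k=-\mathbb E\bar y^{(k)}$ satisfy

$$t_1=0,\qquad t_{k+1}\ge(1-\kappa)t_k+\frac\kappa4\,\mathbb E|Z^{(k)}|_1.$$

Since $\kappa K\ge2$, unrolling gives $\sum_{k\le K}t_k\ge\frac18\sum_{k\le K/2}\mathbb E|Z^{(k)}|_1$. Also $\mathbb E\|\nabla F(\bar z^{(k)})\|\ge\mu t_k/2$. By Jensen's inequality,

$$\sqrt{\mathrm{Err}}\ge\frac{\mu}{16K}\sum_{k\le K/2}\mathbb E|Z^{(k)}|_1.\tag{23}$$

### C.3 The Noise Term

Let $F_i=F$ and $D=(mK)^2$. Each gradient is perturbed by $\pm\sigma e_l$, with a uniform sign and a uniform index $l\le D$. With probability at least $1/2$, all $mK$ indices are distinct. This event is independent of the mixing matrices.

On this event, consider the coordinate drawn by worker $j$ at time $q$. By (22), it is zero at all workers until that draw. Afterwards it is only mixed by nonnegative matrices and multiplied by local factors in $[1-2\kappa,1]$. Its magnitude at worker $i$ at time $k>q$ is therefore at least

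$$\eta\sigma(1-2\kappa)^{k-q}\,(W^{(q)}\cdots W^{(k-1)})_{ji}.$$

Collect these coordinates and apply Jensen's inequality to the Euclidean norm:

$$\mathbb E\|z_i^{(k)}\|\ge\frac{\eta\sigma}{2}\Big(\sum_{n=1}^{k-1}(1-2\kappa)^{2n}(\bar W^{2n})_{ii}\Big)^{1/2}.$$

Let $\lambda$ be an eigenvalue of $\bar W$ on $\mathbf 1^\perp$, and put $r=(1-2\kappa)^2\lambda^2$. Then $r\le\rho$ and $1-r\le1-\lambda^2+4\kappa\le2(1-\lambda^2)$. For $k\ge1+1/\gamma$, it follows that

$$\sum_{n=1}^{k-1}r^n\ge\frac{c\lambda^2}{1-\lambda^2}\ge\frac{c\lambda_+^2}{2(1-\lambda)}.$$

Hence $\mathbb E|Z^{(k)}|_1\ge c\eta\sigma\sqrt{\nu_-}$ for these $k$. By (23), $\mathrm{Err}\ge ca^2\sigma^2\nu_-$.

### C.4 The Heterogeneity Term

**Choice of the local objectives.** Let $S=\bar W\Lambda^\dagger$ and

$$\beta=\max\{|hS|_1:\ |h|_2\le1\}.$$

Here $h$ may have any number of rows. Only $h^\top h$ matters, so $m$ rows suffice. We show that $\beta\ge\Gamma_-$ by a standard diagonal factorization argument.

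For numbers $t_i\ge0$, the square of their average is the infimum of $\frac1m\sum_iw_it_i^2$ over the convex set $\{w>0:\frac1m\sum_i1/w_i\le1\}$. Put $Y=h^\top h/m$ and $D_w=\operatorname{diag}(w)$. The minimax theorem gives

$$\beta^2=\max_{Y\succeq0,\ \operatorname{Tr}Y\le1}\ \inf_w\operatorname{Tr}(YSD_wS)=\inf_w\|D_w^{1/2}S\|^2.$$

So for each $\beta'>\beta$, some feasible $w$ has $S^2\preceq\beta'^2D_w^{-1}$. The square root is operator monotone, hence $|S|\preceq\beta'D_w^{-1/2}$. Also $G_-\preceq|S|=\Pi|S|\Pi$. Thus $\tau_i=\beta'/\sqrt{w_i}$ is feasible for $\Gamma(G_-)$, and $\Gamma_-\le\beta$.

Choose $h$ with $h\mathbf 1=0$, $|h|_2\le\zeta$ and $|hS|_1=\beta\zeta$. This is possible because $\Pi S=S$. Take $D=m$, exact gradients, and

$$F_i(z)=F(z)-\langle h_i,x\rangle.$$

Assumptions 1–4 hold. We pad $h$ with a zero row for the $y$ coordinate.

**The common gradient is small.** Let $d_k$ and $o_k$ be the root mean squares of $|Z^{(k)}\Pi|_2$ and $\|\bar z^{(k)}\|$. Smoothness and (22) give

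$$d_{k+1}\le\sqrt\rho\,\big((1+2\kappa)d_k+\eta\zeta\big),\qquad o_{k+1}\le(1-\kappa)o_k+\tfrac\kappa2(o_k+d_k).$$

Since $\sqrt\rho(1+2\kappa)\le1-\gamma/4$, induction gives $d_k,o_k\le4\eta\zeta/\gamma$. Let $f_k$ be the matrix with columns $\mathbb E\nabla F(z_i^{(k)})$. Then

$$|f_k|_2\le2\mu(d_k+o_k)\le16\kappa\zeta/\gamma\le\zeta/8.$$

**The mean disagreement is large.** Put $M_k=\mathbb EZ^{(k)}\Pi$ and $Y_k=M_k+\eta(h-f_k)\Pi$. Then $M_1=0$, $M_{k+1}=Y_k\bar W$ and $|Y_k|_2\le6\eta\zeta/\gamma$. Sum this recursion up to $n=\lfloor K/2\rfloor$ and multiply by $\Lambda^\dagger$:

$$\sum_{k\le n}M_k=\Big(\eta nh-\eta\sum_{k\le n}f_k-Y_n\Big)S.$$

By the definition of $\beta$, and because $n\ge16/\gamma$,

$$2\sum_{k\le n}\mathbb E|Z^{(k)}|_1\ge\Big|\sum_{k\le n}M_k\Big|_1\ge\eta\beta\zeta\Big(n-\frac n8-\frac6\gamma\Big)\ge\frac{\eta\beta\zeta n}{2}.$$

Now (23) gives $\mathrm{Err}\ge ca^2\zeta^2\Gamma_-^2$. This part did not use nonnegativity. Theorem 3 is proved. ∎

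### C.5 Proof of Corollary 1

For the upper bound, apply Theorem 2 with

$$\eta L=c\min\{m\varepsilon^2/\sigma^2,\ \varepsilon/Q\},\qquad K=\lceil4\Delta/(\eta\varepsilon^2)\rceil.$$

The condition on $\varepsilon$ ensures that $\eta L\le c\gamma/\log(2m)$, so the last term of (6) is absent.

For the lower bound, suppose that $\mathrm{Err}^*\le\varepsilon^2$ for some $\eta$ and $K$. By (21),

$$K\ge\frac{\Delta}{4\eta\varepsilon^2}\qquad\text{and}\qquad K\ge\frac{2L\Delta}{\varepsilon^2}.$$

Since $\varepsilon^2\le c\gamma L\Delta$, it follows that $K\ge C/a$. Theorem 3 and (4) then give $aQ\le C\varepsilon$. The condition on $\varepsilon$ rules out $a=\gamma$. Hence $\eta L<\gamma\le1$ and $\eta L\le C\varepsilon/Q$. The second assertion of Theorem 3 gives $\eta L\le Cm\varepsilon^2/\sigma^2$. Substituting both bounds into $K\ge\Delta/(4\eta\varepsilon^2)$ proves the lower bound.

For fixed positive $L,\Delta,\sigma,\zeta$, we have $Q=\Theta(\Gamma)$. The two terms are then equal at $\varepsilon=\Theta(1/(m\Gamma))$, where $K=\Theta(m^3\Gamma^4)$. By (2) and $\Gamma\ge1/2$,

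$$m\gamma\Gamma^2\ge\max\{1/\gamma,\ m\gamma/4\}\ge\sqrt m/2.$$

So every fixed multiple of this $\varepsilon$ lies in the permitted range once $m$ is large. ∎

## Appendix D: Proof of Proposition 1

Label the attachment vertex $0$ and the path vertices $1,\dots,\ell$. For a vector $x$, let $\bar x_c$ be its mean on the clique. Let $E_c$ and $E_p$ be the contributions of the clique and the path to the Laplacian quadratic form.

**Part 1.** The weights given in Section 6 lie in $\mathcal K$. For these weights,

$$\sum_{\rm clique}(x_i-\bar x_c)^2\le2E_c,\qquad(x_j-\bar x_c)^2\le4E_c+4\ell E_p\quad(1\le j\le\ell).$$

So (3) holds with $\tau_i=4$ on the clique and $\tau_j=8\ell^2$ on the path. Hence $(\Gamma^*)^2\le16+64\ell^5/m\le80$. Now apply Theorem 1 and (2).

**Part 2.** Take $x=0$ on the clique and $x_j=j$ on the path. The edge weights of $\Lambda$ are at most 1 for a nonnegative scheme. For MATCHA they are at most $\alpha\le2$, by Appendix A.1. Thus $x^\top\Lambda x\le2\ell$, while $\|\Pi x\|^2\ge c\ell^3$. By (4), $\gamma\le C/\ell^2$.

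**Part 3.** Let $\lambda_D$ be the maximum of

$$\min_x\frac{E_p}{\sum_{j=1}^{\ell}(x_j-x_0)^2}$$

over all ways of splitting total probability one between the two path matchings. The test vector $x_j=j$ gives $\lambda_D\le3/\ell^2$, and the equal split shows that $\lambda_D>0$.

Let $\theta$ be the total probability assigned to the clique matchings. Testing on vectors that vanish on the clique shows that MATCHA's objective satisfies

$$\lambda_2\le\frac{(1-\theta)\lambda_D}{1-\ell/m}.\tag{24}$$

For comparison, spread probability $\theta_0=\ell^{-1/2}$ evenly over the clique matchings, and split the rest optimally on the path. Then $\sum_{\rm clique}(x_i-\bar x_c)^2\le E_c/\theta_0$, and

$$\Big(\sum_{j=1}^\ell(x_j-\bar x_c)^2\Big)^{1/2}\le\Big(\frac{E_p}{(1-\theta_0)\lambda_D}\Big)^{1/2}+\Big(\frac{\ell E_c}{\theta_0}\Big)^{1/2}.$$

By Cauchy–Schwarz, this feasible choice has

$$\frac1{\lambda_2}\le\frac1{(1-\theta_0)\lambda_D}+\frac{\ell+1}{\theta_0}\le\frac{1+C\ell^{-1/2}}{\lambda_D}.$$

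Comparing with (24), every maximizer has $\theta\le C\ell^{-1/2}$.

For each clique vertex $i\ne0$ we have $\Lambda_{ii}\le\alpha\theta\le2\theta$, with or without clipping. Cauchy–Schwarz gives $(\Lambda^\dagger)_{ii}\ge(1-1/m)^2/\Lambda_{ii}$. By (2) and (4),

$$\Gamma_-\ge\frac{\operatorname{Tr}\Lambda^\dagger}{m}-2\ge\frac c\theta-2=\Omega(\sqrt\ell).$$

Since $\ell=\Theta(m^{1/5})$, this proves the proposition. ∎
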